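\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\tO}{\tilde O}
\newcommand{\SNR}{\text{\normalfont SNR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Sharp Sample Threshold for Boolean Multireference Alignment of Random Signals from Windows at Low SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Boolean multireference alignment with consecutive deletions, an observation shows $K$ consecutive entries of a cyclic binary signal of length $L$, taken at a hidden uniform position and flipped independently with probability $p$. We find the sample complexity for a uniformly random signal, including its leading constant, when $K=L^{\alpha+o(1)}$ with $0<\alpha<1$ and $1/\alpha$ not an integer, and $\lambda=K(1-2p)^2$ tends to zero. With $t=\lfloor 1/\alpha\rfloor+2$, exact recovery up to a shift has a sharp threshold at $2\,(t-1)!\,L^2\lambda^{-t}\log(L/K^{t-2})$ observations. We also show that $t$ is the least autocorrelation order that separates almost all signals from one another. The results are information-theoretic, and our decoder is not efficient.
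\end{abstract}

\section{Introduction}

In Boolean multireference alignment (BMA) with consecutive deletions, a signal $x\in\{\pm1\}^L$, indexed by $\Z_L$, is to be estimated from $N$ noisy windows
\begin{equation}\label{model}
Y_i(j)=x(S_i+j)\,Z_i(j),\qquad j\in[K]=\{1,\dots,K\},\quad i\in[N].
\end{equation}
The hidden positions $S_i$ are uniform in $\Z_L$, each sign $Z_i(j)$ equals $-1$ with probability $p$, and all these variables are independent.

Abbe, Pereira and Singer \cite{APS} proposed this model for alignment problems with partial observations, of which cryo-electron microscopy is the leading example. For fixed $L$ they showed that the error exponent scales as $\SNR^t$ at low signal-to-noise ratio (SNR), where $t$ is the least order of autocorrelations that separates the possible signals. The same principle governs Gaussian noise and general group actions \cite{PWBRS,APS2,BBKNPW}. It leaves two questions open: the value of $t$, and the way the number of observations grows with the size of the signal.

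Most answers concern complete observations. The lengths for which order three separates all Boolean signals are known \cite{KK}. For real signals of growing dimension, Romanov, Bendory and Ordentlich \cite{RBO} located the noise level at which the hidden shifts begin to affect the sample complexity, and Dou, Fan and Zhou \cite{DFZ} obtained minimax rates. For partial observations, generic recovery from three moments is known in a projected model \cite{BKBE}. Zehni, Do and Zhao \cite{ZDZ} studied the real-valued form of (\ref{model}) by counting equations and by experiment; their count suggests that order three needs $K$ of order $\sqrt L$. The model (\ref{model}) is also noisy shotgun sequencing, whose limits were found in \cite{MBT,MRTM} for reads that are clean enough to be aligned.

We answer both questions for a random signal and windows of length $L^{\alpha+o(1)}$, where $1/\alpha>1$ is not an integer, in the regime where the SNR of a whole window tends to zero. No window can then be aligned, even to the true signal. Theorem \ref{main} gives the number of observations needed for exact recovery up to a factor $1+o(1)$. To our knowledge, no threshold of this precision was known for a multireference alignment model of growing dimension in which alignment is impossible.

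The threshold depends on two consecutive orders. Order $t$ determines all but a small fraction of the entries. Order $t-1$ carries only $o(L)$ bits, but it acts as a system of parity checks that corrects about $K^{t-2}$ remaining errors.

\section{BMA Problem with Windows}

We take $p<\frac12$ and keep the convention $\SNR=(p-\frac12)^2$ of \cite{APS}. Put
\[
\rho:=1-2p,\qquad \lambda:=K\rho^2=4K\cdot\SNR .
\]
Fix an integer $t\ge3$ and $\varepsilon\in(0,1)$. We let $L\to\infty$, with $K$ and $p$ depending on $L$ in such a way that
\begin{equation}\label{window}
K^{t-2}\le L^{1-\varepsilon},\qquad K^{t-1}\ge L^{1+\varepsilon},
\end{equation}
and
\begin{equation}\label{low}
\lambda\to0 .
\end{equation}
If $K=L^{\alpha+o(1)}$ with $0<\alpha<1$ and $1/\alpha\notin\Z$, then (\ref{window}) holds with $t=\lfloor1/\alpha\rfloor+2$ and some $\varepsilon$. The convergence in (\ref{low}) may be arbitrarily slow or fast. Given $x$, the mutual information between $S_i$ and $Y_i$ is at most $\lambda$, so the positions cannot be estimated.

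Let $R$ be the cyclic shift. A decoder knows $L$, $K$ and $p$, and it succeeds if it returns $R^kx$ for some $k$. For $x$ uniform in $\{\pm1\}^L$, let $P_e$ be the least probability of failure. It is attained by the maximum a posteriori decoder of the shift class. Logarithms are natural.

\section{Results}

Write $x_s=(x(s+1),\dots,x(s+K))$ for the window at $s$, and $w^A=\prod_{a\in A}w(a)$.

\begin{definition}
The autocorrelation of $x$ at $A\subset[K]$ is $M_A(x):=\sum_{s\in\Z_L}x_s^A$, and its order is $|A|$. The squared distance between two signals at order $d$ is
\[
\Delta_d(x,x'):=\sum_{|A|=d}\big(M_A(x)-M_A(x')\big)^2 .
\]
\end{definition}

The numbers $M_A$ with $|A|\le d$ carry the same information as the autocorrelations of order at most $d$ defined in \cite{APS} for $0/1$ signals. Set
\[
N_0:=\frac{L^2}{\lambda^t},\qquad \ell:=\log\frac{L}{K^{t-2}},\qquad N_*:=2\,(t-1)!\,\ell\,N_0 .
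\]

\begin{theorem}\label{main}
Assume (\ref{window}) and (\ref{low}), let $x$ be uniform, and fix $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $N\ge(1+\eta)N_*$, then $P_e\to0$.
\item[(b)] If $N\le(1-\eta)N_*$, then $P_e\to1$.
\end{enumerate}
\end{theorem}

For example, the threshold is $1.6\,L^2\lambda^{-3}\log L$ for $K=L^{0.6}$, and $2.4\,L^2\lambda^{-4}\log L$ for $K=L^{0.4}$. The logarithm is the price of recovering every entry.

\begin{theorem}\label{approx}
Assume (\ref{window}) and (\ref{low}), and let $x$ be uniform.
\begin{enumerate}
\item[(a)] If $N/N_0\to\infty$, then with probability tending to one, some decoder recovers all but $o(L)$ entries of $x$, up to a shift and, for even $t$, a global sign.
\item[(b)] If $N/N_0\to0$, then $\max_k|\ip{R^k\hat x}{x}|/L\to0$ in probability for every estimate $\hat x\in\{\pm1\}^L$.
\end{enumerate}
\end{theorem}

The proofs also determine the autocorrelation order of a typical signal.

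\begin{corollary}\label{order}
Assume (\ref{window}). There is a set $\X$ of $(1-o(1))2^L$ signals in which any two signals with the same autocorrelations of order at most $t$ are shifts of each other. A set with this property for order $t-1$ has only $2^{o(L)}$ elements.
\end{corollary}

The following heuristic explains $N_*$. If all other entries are known, order $t$ decides one entry with error probability about $\exp(-\ell N/N_*)$. At $N=N_*$ this leaves $K^{t-2}$ wrong entries, which is about the number of distinct autocorrelations of lower order. By (\ref{low}), those are measured far more accurately than order $t$.

The cases where $1/\alpha$ is an integer, including $K=L$, are not covered here. Neither is the sample complexity of polynomial-time decoders.

\section{Proof Techniques}

Constants $c,C>0$ depend only on $t$ and $\varepsilon$, the symbol $\tO$ hides a fixed power of $\log L$, and ``whp'' means with probability $1-o(1)$. Error terms are uniform over the signals and sets involved. By (\ref{window}),
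\begin{equation}\label{sizes}
K\le L^{1-\varepsilon},\qquad K^{t-2}\ge L^{(1+\varepsilon)/2},\qquad \varepsilon\log L\le\ell\le\log L .
\end{equation}
Let $\delta:=e^{-\sqrt{\log L}}$ and $\zeta:=K^{-1/7}+L^{-\varepsilon/3}$. Then $\tO(\delta^c)=o(1)$ and $\zeta=o(\delta)$.

For $E\subset\Z_L$, let $x^E$ be $x$ with the entries in $E$ negated. Call $E$ \emph{thin} if it has at most $\delta K$ points in each window. Call $w\in\R^K$ \emph{flat} if $|\sum_aw(a)z^a|\le\sqrt K\log L$ whenever $z^L=1$. The circulant map $x\mapsto(\ip w{x_s})_s$ then has operator norm at most $\sqrt K\log L$.

With $D=\binom Kt$ and $\Sigma=\{\sigma\in\{\pm1\}:\sigma^t=1\}$, define for $w,w'\in\{\pm1\}^K$
\[
\kappa(w,w'):=\frac1D\sum_{|A|=t}w^Aw'^A,\qquad
F_x(w):=\sum_s\kappa(w,x_s)=\frac1D\sum_{|A|=t}M_A(x)w^A .
\]
Let $c_x(w)$ be the maximum of $0$ and the numbers $\sigma\ip w{x_s}/K$, for $s\in\Z_L$ and $\sigma\in\Sigma$.

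The kernel $\kappa$ is a normalized Krawtchouk polynomial $\kappa(u)=\kappa_t(u)$ in $u=\ip w{w'}/K$. The recurrence $(K-j)\kappa_{j+1}=Ku\kappa_j-j\kappa_{j-1}$ gives, for $|u|\le1$ and $i=0,1,2$,
\begin{equation}\label{kraw}
|\kappa(u)-u^t|\le C/K,\qquad |\kappa^{(i)}(u)|\le C\big(|u|+K^{-1/2}\big)^{t-i}.
\end{equation}
If $w,w'$ differ in $n$ places, then $1-\kappa(w,w')$ is twice the probability that a random $t$-set contains an odd number of them. Hence
\begin{equation}\label{slope}
1-\kappa(w,w')=2tn/K+O(n^2/K^2).
\end{equation}

Besides the inequalities of Hoeffding, Fano and Sudakov--Fernique, we use four standard facts. In the first three, $z$ is uniform on a cube $\{\pm1\}^n$.
\begin{itemize}
\item \emph{Hypercontractivity} \cite{OD}. If $P$ has homogeneous parts $P_d$ and $\nu\ge2$, then $\|P\|_\nu^2\le\sum_d(\nu-1)^d\|P_d\|_2^2$.
\item \emph{Gradient bound} \cite{BLM}. If $\sum_i(g(z)-g(z^{\{i\}}))^2\le V$ everywhere, then $\Pr(|g-\Ex g|>u)\le2e^{-cu^2/V}$.
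\item \emph{Talagrand's inequality} \cite{BLM}. For a matrix $B$ and a vector $b$, the norm $\|Bz+b\|$ differs from $(\|B\|_F^2+\|b\|^2)^{1/2}$ by more than $u$ with probability at most $Ce^{-cu^2/\|B\|^2}$. In particular, the $L^\nu$ norm of $\|Bz\|$ is at most $\|B\|_F+C\sqrt\nu\|B\|$.
\item \emph{Median of means} \cite{LM}. For $1\le u\le cN$, the median of an odd number $\Theta(u)$ of group averages of $N$ independent copies of a variable with variance $V$ is within $C\sqrt{Vu/N}$ of its mean, except with probability $e^{-u}$.
\end{itemize}

The theorems rest on four claims, which are proved afterwards. The first shows that $F_x$ peaks at the windows of $x$. Finding components as the peaks of such a polynomial is familiar from overcomplete tensor decomposition \cite{GM}. Here the components overlap and are not independent.

\begin{claim}\label{typical}
A uniform signal has the following properties whp.
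\begin{enumerate}
\item[(T1)] Every window is flat, $\sum_ix(i)\ne0$, and $|\sum_{a\in I}x(s+a)x(s'+a)|\le\sqrt K\log L$ for all $s\ne s'$ and all intervals $I\subset[K]$.
\item[(T2)] $\sum_{|A|=d}M_A(x)^2\le2^d\binom KdL\log L$ for all $d\ge1$.
\item[(T3)] $F_x(x_s)\ge1-\zeta$ for all $s$, and $F_x(w)\le c_x(w)+\zeta$ for all flat $w\in\{\pm1\}^K$.
\end{enumerate}
\end{claim}

\begin{claim}\label{sharp}
There is a set of $(1-o(1))2^L$ signals, closed under shifts and negation, such that if $E$ is thin and both $x$ and $x^E$ belong to the set, then
\[
\Delta_t(x,x^E)\ge D\big((4t-o(1))|E|-o(\delta K^{t-2})\big).
\]
\end{claim}

\begin{claim}\label{checks}
Let $d\in\{t-1,t\}$. Whp, $\Delta_d(x,x^E)\ge cK^d|E|$ for every thin $E$ with $|E|\le\delta K^{d-1}$.
\end{claim}

For $d=t$ the restriction on $|E|$ is automatic. Let $\X$ consist of the signals in the set of Claim \ref{sharp} that satisfy the conclusions of Claims \ref{typical} and \ref{checks}. It has $(1-o(1))2^L$ elements and is closed under shifts and negation.

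\begin{claim}\label{screen}
If $N/N_0\to\infty$, one can compute from $N$ observations a set $\C\subset\X$ with the following property. For every $x\in\X$, whp $x\in\C$ and each member of $\C$ has the form $\sigma R^kx^E$, where $\sigma\in\Sigma$ and $E$ has $o(K)$ points in each window. With $N_1:=\lceil N_0\log^{3/4}L\rceil$ observations one can also ensure that these sets $E$ are thin.
\end{claim}

\subsection{The theorems}

The density of an observation with respect to the uniform measure on $\{\pm1\}^K$ is
\begin{equation}\label{density}
f_x(y)=\frac1L\sum_s\prod_{j=1}^K\big(1+\rho\,x(s+j)y(j)\big)=\frac1L\sum_{A\subset[K]}\rho^{|A|}M_A(x)\,y^A .
\end{equation}
Norms of functions of $y$ refer to the uniform measure. We have $\|f_x-1\|_2^2\le e^\lambda-1=o(1)$. So for every polynomial $P$ of degree at most $t$, hypercontractivity gives
\begin{equation}\label{second}
\Ex[P^2f_x]\le\|P\|_2^2+\|P\|_4^2\|f_x-1\|_2=(1+o(1))\|P\|_2^2 .
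\end{equation}
We will use Claim \ref{sharp} in the following form: if $x,x^E\in\X$ and $E$ is thin, then
\begin{equation}\label{sharp2}
\frac{\rho^{2t}\Delta_t(x,x^E)}{L^2}\ge\frac{8\ell}{N_*}\big((1-o(1))|E|-o(\delta K^{t-2})\big).
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{main}(a)]
Let $H^2(x,x')=\frac12\|\sqrt{f_x}-\sqrt{f_{x'}}\|_2^2$. Given $n$ observations of $x$, the probability that $x'$ has at least the likelihood of $x$ is at most $e^{-nH^2(x,x')}$. Let $P$ be the part of $f_x-f_{x'}$ of degree $d\le t$. Then $\|P\|_2^2=\Ex[P(f_x-f_{x'})]$, and Cauchy--Schwarz gives $\|P\|_2^4\le4H^2\,\Ex[P^2(f_x+f_{x'})]$. By (\ref{density}) and (\ref{second}),
\begin{equation}\label{hell}
H^2(x,x')\ge(1-o(1))\frac{\rho^{2d}\Delta_d(x,x')}{8L^2}.
\end{equation}

Fix $x\in\X$. As in other exact recovery problems \cite{ABH}, we refine a rough estimate. Since $N_1=o(N_*)$, we can take three disjoint batches of observations, of sizes $N_1$, $N_2\ge(1+\eta/2)N_*$ and $N_1$.

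The first batch produces the set $\C$ of Claim \ref{screen}. Divide $\C$ into at most two classes according to $\sigma$. The decoder can find this partition: by (T1), two members lie in the same class exactly when some shift of one has inner product more than $L/2$ with the other.

The second batch selects a signal of maximum likelihood in each class. We show that whp $x$ has larger likelihood than every $x^E\in\X$ with $E$ thin and nonempty. Put $m=|E|$.

If $m\ge\delta K^{t-2}$, then (\ref{sharp2}) and (\ref{hell}) give $N_2H^2\ge(1+\eta/2-o(1))\ell m$. There are at most $(eL/m)^m\le e^{(1+o(1))\ell m}$ sets of size $m$.

If $m<\delta K^{t-2}$, then Claim \ref{checks} and (\ref{hell}) with $d=t-1$ give $N_2H^2\ge c\ell m/\lambda$. There are at most $L^m$ sets of size $m$, and $\lambda\to0$.

In both ranges the union bound tends to zero. So the winner in the class of $x$ is a shift of $x$.

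If there is a second class, then $t$ is even and its winner is $x'=-R^kx^E$ with $E$ thin. If $E\neq\emptyset$, Claim \ref{checks} gives $\Delta_t(x,x')\ge cK^t$. If $E=\emptyset$, (T1) gives $\Delta_1(x,x')\ge4K$. Either way $H^2(x,x')\ge c/N_0$. A likelihood test between the two winners on the third batch therefore succeeds whp.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}(b)]
We may take $N=\lfloor\gamma N_*\rfloor$ with $\gamma=1-\eta$. We reveal the low orders to the decoder, and show that the other orders leave more ambiguity than this information can resolve.

\emph{Step 1: separating the low orders.}
Let $T(x)=(M_A(x))_{|A|<t}$. There are at most $tK^{t-2}$ such sets $A$ up to translation, so the range $\mathcal T$ of $T$ satisfies
\begin{equation}\label{count}
\log|\mathcal T|\le tK^{t-2}\log(L+1).
\end{equation}
Write $f_x=1+g_x+h_x$, where $g_x$ has degrees $1,\dots,t-1$ and $h_x$ has degrees at least $t$. For $x\in\X$ and fixed $\nu$, (T2) and hypercontractivity give
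\[
\|g_x\|_\nu^2\le C_\nu\lambda\frac{\log L}L,\qquad\|h_x\|_\nu^2\le C_\nu\lambda^t\frac{\log L}L .
\]
Put $\theta=1/\log L$ and $b=(L/\lambda)^{\varepsilon/10}\sqrt{\lambda^t/L}=o(1)$. Clip $g_x$ to $[-\theta/2,\theta/2]$ and $h_x$ to $[-b,b]$, subtract the means, and call the results $\bar g_x$ and $\bar h_x$. Since $N_*\le(L/\lambda)^t$ for large $L$, a large fixed $\nu$ gives
\begin{equation}\label{clip}
\|g_x-\bar g_x\|_2+\|h_x-\bar h_x\|_2\le N_*^{-2}\qquad(x\in\X).
\end{equation}
Both $\tilde f_x:=1+\bar h_x/(1-\theta)$ and $1+\bar g_x/\theta$ are densities, and the latter depends only on $T(x)$. Their mixture with weights $1-\theta$ and $\theta$ is $1+\bar g_x+\bar h_x$. Hence $T(x)$ and $N$ samples from $\tilde f_x$ simulate the observations up to total variation $o(1)$. It suffices to treat deterministic decoders that receive these data.

The densities $\tilde f$ are $1+O(b)$ everywhere, so $\log(\tilde f_{x'}/\tilde f_{x''})=(1+O(b))(\tilde f_{x'}-\tilde f_{x''})$ pointwise. The variance of this logarithm under any $\tilde f_x$ is thus $(1+o(1))\|\tilde f_{x'}-\tilde f_{x''}\|_2^2$. By Taylor expansion, the Kullback--Leibler divergence between the two densities is $(\frac12+o(1))\|\tilde f_{x'}-\tilde f_{x''}\|_2^2$.

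\emph{Step 2: the competitors.}
Let $m=\lceil K^{t-2}\log^2L\rceil$ and $n=\lfloor L/m\rfloor$, so that $\log n=(1+o(1))\ell$. Fix $m$ disjoint intervals of length $n$ in $\Z_L$. Let $\mathcal E$ be the family of $n^m$ sets formed by choosing one point from each interval. These sets and their pairwise symmetric differences are thin.

Put $a=8\gamma\ell$. For fixed $E\in\mathcal E$ and uniform $x$, orthogonality of monomials gives $\Ex(M_A(x)-M_A(x^E))^2\le4|A|m$. Therefore
\[
\Ex\,N\|h_x-h_{x^E}\|_2^2\le\frac{4Nm}{L^2}\sum_{d\ge t}\frac{\lambda^d}{(d-1)!}=(1+o(1))am .
\]
Whp both $x$ and $x^E$ lie in $\X$, and then $N\|h_x-h_{x^E}\|_2^2\ge(1-o(1))am$ by (\ref{sharp2}). These two bounds force this nonnegative variable to equal $(1+o(1))am$ whp.

Call $E$ \emph{good} if this estimate holds and $x^E\in\X$. By Markov's inequality, whp $x\in\X$ and all but an $o(1)$ fraction of $\mathcal E$ is good. Fix such an $x$.

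For good $E$, let $\Lambda_E$ be the log-likelihood ratio of $x^E$ to $x$ in the $N$ samples from $\tilde f_x$. Step 1, (\ref{clip}), and (\ref{sharp2}) applied to the pair $x^E,x^{E'}$ give
\begin{equation}\label{cov}
\Ex\Lambda_E\ge-(\tfrac12+o(1))am,\qquad\Var\Lambda_E=O(am),\qquad
\Var(\Lambda_E-\Lambda_{E'})\ge a|E\triangle E'|-o(am).
\end{equation}

\emph{Step 3: some competitor is far more likely than $x$.}
Let $\Lambda'$ be a Gaussian vector with the same mean and covariance as $\Lambda$. Let $\xi_i$, $i\in\Z_L$, be independent standard Gaussians. The maximum of $\sum_{i\in E}\xi_i$ over $\mathcal E$ is $(1+o(1))m\sqrt{2\ell}$ whp. Its maximizer is uniform in $\mathcal E$, and hence good whp. So the expected maximum over good sets is at least $(1-o(1))m\sqrt{2\ell}$.

Add independent centered Gaussians of suitable variance $o(am)$ to the coordinates of $\Lambda'-\Ex\Lambda'$. This raises the expected maximum by $o(m\ell)$. By (\ref{cov}), the increments now dominate those of $\sqrt a\sum_{i\in E}\xi_i$. The Sudakov--Fernique inequality yields
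\[
\Ex\max_E\Lambda'_E\ge m\big(\sqrt{2a\ell}-a/2-o(\ell)\big)=\big(4\sqrt\gamma-4\gamma-o(1)\big)m\ell .
\]
By Gaussian concentration the maximum has variance $O(m\ell)$. Since $\gamma<1$, it exceeds $3m$ whp.

We transfer this to $\Lambda$ by smoothing and interpolation, as in \cite{CCK}. With $\beta=\log L$, let $\Phi(z)=\beta^{-1}\log\sum_Ee^{\beta z_E}$, so that $\max z\le\Phi(z)\le\max z+m$. Let $\Theta=\chi(\Phi/m)$, where $\chi$ is a fixed smooth function that increases from $0$ to $1$ on $[2,3]$ and is constant on either side. The absolute values of the third partial derivatives of $\Theta$ sum to at most $C\beta^2/m$.

Write $\Lambda-\Ex\Lambda=\sum_{i\le N}X_i$, with $X_i$ independent, centered, and $\|X_i\|_\infty\le Cb$. Take $\Lambda'$ independent of $\Lambda$, let $X_i'$ be independent copies of $X_i$, and set
\[
U_u=\Ex\Lambda+\sqrt u\,(\Lambda-\Ex\Lambda)+\sqrt{1-u}\,(\Lambda'-\Ex\Lambda).
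\]
Gaussian integration by parts gives
\[
\frac d{du}\Ex\Theta(U_u)=\frac12\sum_i\Ex\big[u^{-1/2}\nabla\Theta(U_u)\cdot X_i-\nabla^2\Theta(U_u)(X_i',X_i')\big].
\]
Expand the $i$-th term at $U_u-\sqrt uX_i$, which is independent of $X_i$. The gradient term has mean zero and the two Hessian terms cancel. By (\ref{sizes}), what remains gives
\[
|\Ex\Theta(\Lambda)-\Ex\Theta(\Lambda')|\le CNb^3\beta^2/m=\tO\big(L^{1/2+3\varepsilon/10}/m\big)=o(1).
\]
Thus whp $\Phi(\Lambda)\ge2m$, and so $\max_E\Lambda_E\ge m$.

\emph{Step 4: counting.}
Let $\pi_x(\mathbf y)$ be the probability of the sample sequence $\mathbf y$ under $\tilde f_x$. We have shown that whp $\pi_x(\mathbf y)\le e^{-m}\sum_{x'}\pi_{x'}(\mathbf y)$. For each $\mathbf y$, the decoder succeeds on at most $L|\mathcal T|$ signals. Its probability of success is therefore at most
\[
o(1)+L|\mathcal T|e^{-m}\sum_{\mathbf y}2^{-L}\sum_{x'}\pi_{x'}(\mathbf y)=o(1)+L|\mathcal T|e^{-m},
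\]
which tends to zero by (\ref{count}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{approx}]
For (a), return any member of the set $\C$ of Claim \ref{screen}.

For (b), use the simulation in Step 1 above. Since $\Ex\|h_x\|_2^2\le C\lambda^t/L$, the mutual information between $x$ and the data of that step is at most
\[
\log|\mathcal T|+N\,\Ex\|\tilde f_x-1\|_2^2\le o(L)+CN\lambda^t/L=o(L).
\]
For fixed $\hat x$ and $\eta>0$, the event $\max_k|\ip{R^k\hat x}x|\ge\eta L$ has probability at most $2Le^{-\eta^2L/2}$. By Fano's inequality, its probability is $o(1)$ for any $\hat x$ computed from the data.
\end{IEEEproof}

\subsection{The claims}

\begin{IEEEproof}[Proof of Claim \ref{typical}]
The $L$ translates of a nonempty $A\subset[K]$ are distinct. Hence $\Ex M_A^2=L$, and for $s\ne s'$ the products $x(s+a)x(s'+a)$, $a\in[K]$, are independent uniform signs. Now (T2) follows from Markov's inequality. Property (T1) follows from Hoeffding's inequality and $\Pr(\sum_ix(i)=0)=o(1)$.

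For (T3) we treat small and large correlations separately, following Kahn and Szemer\'edi \cite{FKS}. For flat $w$ put $u_s=\ip w{x_s}/K$. Let $\tau=2K^{-1/2}\log^2L$ and $\varphi(u)=\kappa(u)\psi(u/\tau)$. Here $\psi$ is a fixed smooth function with values in $[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. By (\ref{kraw}), $|\varphi^{(i)}|\le C\tau^{t-i}$ for $i\le2$.

\emph{Small correlations.} Fix $w$ and let $g(x)=\sum_s\varphi(u_s)$. Since $\Ex\kappa(u_s)=0$, we have $|\Ex g|\le2Le^{-K\tau^2/2}$. Negating $x(i)$ changes $g$ by
\[
-\frac{2x(i)}K\sum_s\varphi'(u_s)w(i-s)+O(\tau^{t-2}/K),
\]
where $w$ is extended by zero. By flatness, the squares of these changes sum to $\tO(L\tau^{2t-2}/K+L\tau^{2t-4}/K^2)=\tO(LK^{-t})$. The gradient bound and a union bound over at most $2^K$ vectors show that whp
\begin{equation}\label{small}
|g(x)|\le\tO\big(\sqrt{L/K^{t-1}}\big)=o(\zeta)\quad\text{for all flat }w .
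\end{equation}
For $w=x_s$, (T1) gives $F_x(w)=1+g(x)$. This proves the first part of (T3).

\emph{Large correlations.} A signed sum of $k$ of the numbers $\ip w{x_s}$ is a linear form in $x$ whose coefficient vector has norm at most $\sqrt{kK}\log L$. As $w$ varies, there are at most $2^K(2L)^k$ such forms. By Hoeffding's inequality, whp for every flat $w$ and every $k$, the $k$-th largest $|u_s|$ is at most $(k^{-1/2}+K^{-1/2})\log^2L$.

If this value exceeds $\tau$, then $k<K$ and the value is $\tO(k^{-1/2})$. As $t\ge3$, the ranks $k>K^{1/3}$ contribute $\tO(K^{-1/6})$ to $\sum_s(\kappa-\varphi)(u_s)$.

Under (T1), Gershgorin's theorem for the Gram matrix of the windows gives
\begin{equation}\label{bessel}
\sum_{s\in J}\ip h{x_s}^2\le\big(1+\tO(K^{-1/6})\big)K\|h\|^2\qquad(|J|\le K^{1/3},\ h\in\R^K).
\end{equation}
Also $(\kappa-\varphi)(u_s)\le c_x(w)u_s^2+C/K$ by (\ref{kraw}). So the remaining ranks contribute at most $c_x(w)+\tO(K^{-1/6})$. Together with (\ref{small}), this proves (T3).
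\end{IEEEproof}

We record another consequence of (T1). Let $J$ be an interval of at most $3K$ positions. Let $h$ be the difference of two vectors in $\{\pm1\}^K$ at Hamming distance at most $n$, and put $e_s=\ip h{x_s}/K$. Then
\begin{equation}\label{near}
\sum_{s\in J}e_s^2=\tO(n/K),\qquad\sum_{s\in J}|e_s|^3\le Cn/K+\tO(K^{-1/6}).
\end{equation}
The first bound follows from Parseval's identity, because the entries of $x$ involved lie in four consecutive disjoint flat windows. It shows that the $k$-th largest $|e_s|$ is $\tO(k^{-1/2})$. Applying (\ref{bessel}) to the $K^{1/3}$ largest values then gives the second bound.

\begin{IEEEproof}[Proof of Claim \ref{sharp}]
Let $Q(x)=\sum_sF_x(x_s)$, so that $Q(x)-L=\sum_{s\ne s'}\kappa(x_s,x_{s'})$. Each term has mean zero and variance $1/D$.

First take the pairs at cyclic distance at most $3K$. For fixed $s$, their sum has variance $O(K^2/D)$ and is independent of all but $O(K)$ of the other such sums. The total has variance $O(LK^3/D)=O(L)$.

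The other pairs give $1/D$ times a sum of at most $DL^2$ monomials $x_s^Ax_{s'}^A$, in which each monomial occurs at most $2K$ times. This part has second moment at most $2KL^2/D=O(L)$. Hence whp
\begin{equation}\label{energy}
|Q(x)-L|\le\sqrt L\log L .
\end{equation}

Take the set of signals that satisfy (T1), (\ref{energy}) and the conclusion of Lemma \ref{local} below. Let $x$ and $x'=x^E$ belong to it, and let $n_s$ be the number of points of $E$ in the window at $s$. Then $\sum_sn_s=K|E|$, and
\[
\frac{\Delta_t(x,x')}D=Q(x')-Q(x)+2\sum_s\big(F_x(x_s)-F_x(x'_s)\big)\ge(4t-o(1))|E|-\tO(\sqrt L+L/K).
\]
The last term is $o(\delta K^{t-2})$ by (\ref{window}) and (\ref{sizes}).
\end{IEEEproof}

\begin{lemma}\label{local}
Whp, for every $s$ and every flat $w\in\{\pm1\}^K$ at Hamming distance $n\le\delta K$ from $x_s$,
\[
F_x(x_s)-F_x(w)\ge(2t-o(1))\,n/K-\tO(1/K).
\]
\end{lemma}

\begin{IEEEproof}
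Consider the window $x_0$. Let $n\ge1$ and $h=w-x_0$. We split $\sum_s(\kappa(x_0,x_s)-\kappa(w,x_s))$ into three parts. The term $s=0$ is $(2t-o(1))n/K$ by (\ref{slope}).

If $s\neq0$ and the window at $s$ overlaps the window at $0$, then (T1) and (\ref{kraw}) bound the term by $\tO(|e_s|/K)+C|e_s|^3$. By $|e_s|\le2n/K$ and the first bound in (\ref{near}), these terms total
\[
\tO(\sqrt n/K+n^2/K^2)\le o(n/K)+\tO(1/K).
\]

Let $J$ be the set of remaining positions. Condition on a flat $x_0$ and fix $w$. By telescoping, the sum over $J$ is $-1/(t!D)$ times a sum of $t$ forms
\[
U=\sum_{s\in J}\ \sum_{a_1,\dots,a_t\text{ distinct}}\ \prod_{j=1}^tw_j(a_j)\,x(s+a_j),
\]
where $w_1=h$ and $w_2,\dots,w_t\in\{w,x_0\}$.

We decouple $U$ in the standard way \cite{dlPG}. Let $X_j(s)=\ip{w_j}{x^{(j)}_s}$ for independent uniform signals $x^{(j)}$, and let $\tilde U=\sum_{s\in J}\prod_jX_j(s)$. Color $\Z_L$ at random with $t$ colors, and keep the terms of $U$ in which $s+a_j$ has color $j$ for every $j$. The average of this partial sum over the colorings is $t^{-t}U$. For each coloring, the partial sum has the law of a conditional expectation of $\tilde U$. Hence $\|U\|_\nu\le t^t\|\tilde U\|_\nu$.

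Take $\nu=n\log^2L$ and $\mu=C\sqrt{\nu K}\log L=\tO(\sqrt{nK})$. Let $p_j$ and $q_j$ be the $L^\nu$ norms of the Euclidean norm and of the maximum norm of the vector $(X_1(s)\cdots X_j(s))_{s\in J}$. Apply Talagrand's inequality to one signal $x^{(j)}$ at a time. Using the flatness of $w$ and $x_0$, and $L^{1/\nu}\le e$, we get
\[
p_1\le2\sqrt{nL}+\mu,\quad q_1\le2n,\quad p_j\le\sqrt K\,p_{j-1}+\mu q_{j-1},\quad q_j\le\mu q_{j-1},\quad\|\tilde U\|_\nu\le\mu p_{t-1}.
\]
It follows that
\[
\frac{\|U\|_\nu}D\le\frac nK\,\tO\Big(\sqrt{L/K^{t-1}}+(n/K)^{(t-1)/2}\Big)=o(n/K).
\]
The probability that $|U|>e\|U\|_\nu$ is at most $e^{-n\log^2L}$. This allows a union bound over the $t$ forms, the $L$ windows, all $n$, and the at most $K^n$ choices of $w$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Claim \ref{checks}]
We show that the Jacobian of the difference of autocorrelations has many significant singular values, and deduce that the difference is rarely small. Fix $E$ as in the claim, with $m=|E|\ge1$.

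Let $I_1,\dots,I_d\subset[K]$ be disjoint intervals of length $K'=\lfloor K/d\rfloor$. For $\mathbf a\in I_1\times\dots\times I_d$ and $A=\{a_1,\dots,a_d\}$, put
\[
V_{\mathbf a}=M_A(x)-M_A(x^E)=2\sum_s\pi(s,\mathbf a)\prod_lx(s+a_l).
\]
Here $\pi(s,\mathbf a)\in\{0,1\}$ is the parity of $|(s+A)\cap E|$. Then $\Delta_d(x,x^E)\ge\|V\|^2$. The Jacobian of $V$ has entries
\begin{equation}\label{jac}
B_{\mathbf a,k}=2\sum_{j=1}^d\pi(k-a_j,\mathbf a)\prod_{l\ne j}x(k-a_j+a_l).
\end{equation}
Each row has squared norm at most $4d^3m$. Write $\Omega=mK^d$, so that $\|B\|_F^2\le C\Omega$.

\emph{Step 1: a test matrix.}
In Steps 1--3 we assume (T1) and the conclusion of Lemma \ref{flatpart} below. Let $v=x1_E$, and let $\tilde v$ be given by that lemma. Put $z_s^2=\sum_{a\in I_2}\tilde v(s+a)^2$ and $S=\{s:z_s^2\le\sqrt\delta K\}$. Note that $\sum_sz_s^2\le Km$. Define
\[
W_{\mathbf a,\,s+a_1}=1_S(s)\,\tilde v(s+a_2)\prod_{l\ge3}x(s+a_l).
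\]
Then $\|W\|_F^2\le\Omega$. We claim that
\begin{equation}\label{corr}
\ip BW\ge c\,\Omega .
\end{equation}

By (\ref{jac}), the product of the entries of $B$ and $W$ at $(\mathbf a,s+a_1)$ is $2\cdot1_S(s)\tilde v(s+a_2)v(s+a_2)$, up to an error of at most
\[
2|\tilde v(s+a_2)|\sum_{(j,l)\ne(1,2)}1_E(s+a_1-a_j+a_l).
\]
Substitute $i=s+a_2$. For each $(j,l)\neq(1,2)$, the offset $a_1-a_j+a_l-a_2$ contains a variable with coefficient $1$ or $2$. Summing the indicator over that variable gives a function of $i$ with maximum at most $\delta K$ and sum at most $Km$. By Cauchy--Schwarz, the errors total $O(\sqrt\delta\,\Omega)$.

Without the factor $1_S$, the main terms sum to $2K'^d\ip{\tilde v}v\ge c\,\Omega$. For $s\notin S$ we have
\[
\Big|\sum_{a\in I_2}\tilde v(s+a)v(s+a)\Big|\le|z_s|\sqrt{\delta K}\le\delta^{1/4}z_s^2 .
\]
So the factor $1_S$ costs $O(\delta^{1/4}\Omega)$. This proves (\ref{corr}).

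\emph{Step 2: $W$ is nearly orthogonal to matrices of low rank.}
Let $\Gamma^\circ_{s,s'}=\sum_{a\in I_2}\tilde v(s+a)\tilde v(s'+a)$. This matrix is positive semidefinite and has trace at most $Km$. The Fourier bound on $\tilde v$ shows that its operator norm is $\tO(m)$. Hence $\|\Gamma^\circ\|_F^2=\tO(Km^2)$.

The matrix $W^{\mathsf T}W$ is a sum of $K'$ cyclically permuted copies of
\[
\Gamma_{s,s'}=1_S(s)1_S(s')\,\Gamma^\circ_{s,s'}\prod_{l\ge3}\sum_{a\in I_l}x(s+a)x(s'+a).
\]
Use the definition of $S$ on the diagonal and (T1) off it. Since $m\le\delta K^{d-1}$,
\[
\|\Gamma\|_F^2\le\sqrt\delta K^{2d-2}m+\tO(K^{d-1}m^2)=\tO(\sqrt\delta)K^{2d-2}m .
\]
Let $r=\lceil m\log^2L\rceil$. The squares of the $r$ largest singular values of $W$ sum to at most $\sqrt r\,K\|\Gamma\|_F=o(\Omega)$. Therefore
\begin{equation}\label{lowrank}
|\ip ZW|\le o(\sqrt\Omega)\,\|Z\|_F\qquad\text{whenever }\operatorname{rank}Z\le r .
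\end{equation}

\emph{Step 3: making $V$ affine.}
Identify $\Z_L$ with $[L]$ and divide it into residue classes modulo a large constant $q$. Call $\mathbf a$ \emph{admissible} if no difference $a_j-a_l$ with $j\ne l$ is congruent to $0$ or $\pm L$ modulo $q$. For admissible $\mathbf a$, each monomial of $V_{\mathbf a}$ has at most one variable from each class.

So, for any class $i$, the admissible coordinates of $V$ form a vector $B_iz+b_i$. Here $z$ is the restriction of $x$ to the class and $B_i$ is the corresponding submatrix of $B$. Neither $B_i$ nor $b_i$ depends on $z$. Let $\Pi_i$ be the orthogonal projection that removes the $r$ leading left singular vectors of $B_i$. Then $\|\Pi_iB_i\|^2\le C\Omega/r$ for every $x$.

Only an $O(1/q)$ fraction of the rows is inadmissible, and these rows contribute $O(\Omega/\sqrt q)$ to (\ref{corr}). For a suitable $q$, it follows that some class has $\ip{B_i}W\ge c\,\Omega$, where $B_i$ is padded with zeros. By (\ref{lowrank}) and $\|W\|_F^2\le\Omega$, this class satisfies
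\begin{equation}\label{bulk}
\|\Pi_iB_i\|_F^2\ge c_1\Omega
\end{equation}
for a constant $c_1>0$.

\emph{Step 4: the union bound.}
Now let $x$ be uniform, with no conditioning, and fix $E$ and $i$. The event (\ref{bulk}) depends only on the entries outside class $i$. Condition on these entries and suppose that it holds. By Talagrand's inequality, $\|\Pi_i(B_iz+b_i)\|^2\ge c_1\Omega/4$ except with probability $Ce^{-cr}$.

Since $\sum_{m\ge1}qL^me^{-cm\log^2L}=o(1)$, whp (\ref{bulk}) implies $\|V\|^2\ge c_1\Omega/4$ for all $E$ and $i$ at once. Steps 1--3 show that whp every $E$ has a class satisfying (\ref{bulk}).
\end{IEEEproof}

The next lemma says that every restriction of a random signal has a fixed share of its energy in small Fourier coefficients. Its proof uses Maurey's sampling method, as do the restricted isometry bounds in \cite{RV,KMR,HR}. Fourier transforms are unnormalized.

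\begin{lemma}\label{flatpart}
Whp, for every $E\subset\Z_L$ of size $m\ge1$ there is $\tilde v\in\R^L$ with $\|\tilde v\|^2\le m$ and $\ip{\tilde v}{x1_E}\ge m/100$, all of whose Fourier coefficients have modulus at most $\sqrt m\log^2L$.
\end{lemma}

\begin{IEEEproof}
Let $v=x1_E$ and $\vartheta=\sqrt m\log^2L$. Let $\tilde v$ be the projection of $v$ onto the frequencies at which $|\hat v|\le\vartheta$. It is real, and $\ip{\tilde v}v=\|\tilde v\|^2\le m$. If $m\le\log^4L$, then $\tilde v=v$. So suppose that $m>\log^4L$ and $\|\tilde v\|^2<m/100$.

Sample $k=\lceil m/\log^2L\rceil$ independent uniform points $i_j$ of $E$, and put $v'=\frac mk\sum_jx(i_j)1_{\{i_j\}}$. By Hoeffding's inequality, some outcome has
\[
\|\hat v'-\hat v\|_\infty\le Cm\sqrt{(\log L)/k}=o(\vartheta).
\]
Let $g$ be the projection of $v'$ onto the frequencies at which $|\hat v'|>\vartheta/2$. At these frequencies $|\hat g-\hat v|=o(|\hat v|)$, and at the others $|\hat v|\le\vartheta$. Hence $\|g-v\|^2\le m/50$.

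Round $g$ to the nearest $\bar g\in\{0,\pm1\}^L$. It differs from $v$ in at most $2m/25$ places. Thus $\bar g$ has at most $2m$ nonzero entries, and $\ip x{\bar g}\ge m/2$.

For given $m$, the vector $\bar g$ is determined by $k$ signed points. It therefore lies in a fixed family of size $(2L)^k=e^{o(m)}$. A fixed member with at most $2m$ nonzero entries satisfies $\ip x{\bar g}\ge m/2$ with probability at most $e^{-m/16}$. The sum over the family and over $m>\log^4L$ is $o(1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Claim \ref{screen}]
A \emph{template} is a segment $w$ of length $3K$ of a signal in $\X$. Let $w_0,\dots,w_{2K}$ be its windows, and put
\[
\Psi_w(y)=\frac{L\rho^{-t}}{2K+1}\sum_j\kappa(w_j,y),\qquad G_x(w)=\frac1{2K+1}\sum_jF_x(w_j).
\]
By (\ref{density}), $\Psi_w(Y)$ has mean $G_x(w)$.

\emph{Variances.} Under the uniform measure, $\kappa(u,\cdot)$ and $\kappa(u',\cdot)$ have inner product $\kappa(u,u')/D$. By (T1) and (\ref{kraw}), $\kappa(w_j,w_{j'})=\tO(K^{-3/2})$ for $j\ne j'$. Hence $\|\Psi_w\|_2^2\le CN_0/K$.

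Let $w,w'$ be templates at Hamming distance $n\ge\delta K$. By (\ref{slope}), $\sum_j(1-\kappa(w_j,w'_j))\le Cn$. By (T1), (\ref{kraw}) and the second bound in (\ref{near}), applied to each $h=w'_{j'}-w_{j'}$,
\[
\sum_{j\ne j'}|\kappa(w_j,w'_{j'})|\le Cn+\tO(K^{5/6})=O(n).
\]
Hence $\|\Psi_w-\Psi_{w'}\|_2^2\le CN_0n/K^2$. By (\ref{second}), these norm bounds also bound the variances under $f_x$.

\emph{First test.} Let $\omega=(N_0/N)^{1/8}$. Median of means with $u=3K$ gives estimates $\hat G(w)$ that whp lie within $\omega$ of $G_x(w)$ for all templates, of which there are at most $2^{3K}$. Keep $x'\in\X$ if $|\hat G(w)-G_{x'}(w)|\le\omega$ for every segment $w$ of $x'$. Then $x$ is kept.

If $x'$ is kept, then $G_x(w)\ge1-o(1)$ for all its segments. By (T3), the average of $c_x(x'_s)$ over any $2K+1$ consecutive positions is $1-o(1)$. These numbers are at most $1$, and consecutive ones differ by at most $2/K$. So every one of them is $1-o(1)$.

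For each $s$ there are thus $\sigma\in\Sigma$ and $k$ with $\sigma\ip{x'_s}{x_{s+k}}=(1-o(1))K$. By (T1), this pair is unique. It also works at $s+1$, so it does not depend on $s$. This gives $x'$ the required form, where $E$ has $n_s=o(K)$ points in the window at $s$. Moreover, by (T1),
\begin{equation}\label{aligned}
c_x(x^E_s)=1-2n_s/K .
\end{equation}

\emph{Second test.} Now let $N=N_1$. For templates at distance $n\ge\delta K$, let $\hat G(w,w')=-\hat G(w',w)$ be the median of means of $\Psi_w-\Psi_{w'}$ with $u=2n\sqrt{\log L}$, using groups that depend only on $n$. Except with probability $e^{-u}$, its error is at most $C(n/K)\log^{-1/8}L\le\omega n/K$. Keep $x'$ only if also
\[
\big|\hat G(w,w')-G_{x'}(w)+G_{x'}(w')\big|\le\omega n/K
\]
for all such pairs in which $w$ is a segment of $x'$. For $x'=x$ there are at most $L(3e/\delta)^n$ such pairs at distance $n$, so whp $x$ is kept.

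Both tests are invariant under shifts and under $\Sigma$. It therefore suffices to consider a kept signal $x'=x^E$. Suppose that $n_*=\max_sn_s>\delta K$. Let $w$ and $w'$ be the segments of $x$ and $x'$ whose middle third is a window attaining $n_*$. Their distance $n$ lies in $[n_*,3n_*]$, and each point of the middle third lies in $K$ of their windows. By (T3) and (\ref{aligned}),
\[
G_x(w)-G_x(w')\ge\frac{2n_*}{2K+1}-2\zeta,\qquad G_{x'}(w)-G_{x'}(w')\le2\zeta .
\]
Since both signals were kept, the two left sides differ by at most $2\omega n/K$. This is impossible, because $\omega=o(1)$ and $\zeta=o(\delta)$. So $E$ is thin.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{order}]
Let $x,x'\in\X$ have the same autocorrelations of order at most $t$. Then $F_x=F_{x'}$, so (T3) gives $c_x(x'_s)\ge1-2\zeta$ for all $s$. The argument leading to (\ref{aligned}) shows that $x'=\sigma R^kx^E$ with $\sigma\in\Sigma$ and $n_s\le\zeta K$ for all $s$. Thus $E$ is thin.

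Since $\Delta_t(x,x^E)=0$, Claim \ref{checks} forces $E=\emptyset$. Order one and (T1) then force $\sigma=1$.

For the last assertion, a set separated up to shifts by the orders below $t$ has at most $L|\mathcal T|$ elements. This is $2^{o(L)}$ by (\ref{count}) and (\ref{window}).
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{APS} E. Abbe, J. Pereira and A. Singer, ``Sample complexity of the Boolean multireference alignment problem,'' in \emph{Proc. IEEE ISIT}, 2017. arXiv:1701.07540.
\bibitem{PWBRS} A. Perry, J. Weed, A. S. Bandeira, P. Rigollet and A. Singer, ``The sample complexity of multireference alignment,'' \emph{SIAM J. Math. Data Sci.}, vol. 1, 2019.
\bibitem{APS2} E. Abbe, J. Pereira and A. Singer, ``Estimation in the group action channel,'' in \emph{Proc. IEEE ISIT}, 2018.
\bibitem{BBKNPW} A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry and A. S. Wein, ``Estimation under group actions: recovering orbits from invariants,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 66, 2023.
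\bibitem{KK} T. Keleti and M. N. Kolountzakis, ``On the determination of sets by their triple correlation in finite cyclic groups,'' arXiv:math/0603415, 2006.
\bibitem{RBO} E. Romanov, T. Bendory and O. Ordentlich, ``Multi-reference alignment in high dimensions: sample complexity and phase transition,'' \emph{SIAM J. Math. Data Sci.}, vol. 3, 2021.
\bibitem{DFZ} Z. Dou, Z. Fan and H. Zhou, ``Rates of estimation for high-dimensional multi-reference alignment,'' \emph{Ann. Statist.}, vol. 52, 2024.
\bibitem{BKBE} A. Balanov, J. Katz, T. Bendory and D. Edidin, ``Projected multi-reference alignment,'' arXiv:2605.25533, 2026.
\bibitem{ZDZ} M. Zehni, M. N. Do and Z. Zhao, ``Multi-segment reconstruction using invariant features,'' in \emph{Proc. IEEE ICASSP}, 2018. arXiv:1802.08950.
\bibitem{MBT} A. Motahari, G. Bresler and D. Tse, ``Information theory of DNA shotgun sequencing,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
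\bibitem{MRTM} A. Motahari, K. Ramchandran, D. Tse and N. Ma, ``Optimal DNA shotgun sequencing: noisy reads are as good as noiseless reads,'' in \emph{Proc. IEEE ISIT}, 2013.
\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge Univ. Press, 2014.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{LM} G. Lugosi and S. Mendelson, ``Mean estimation and regression under heavy-tailed distributions: a survey,'' \emph{Found. Comput. Math.}, vol. 19, 2019.
\bibitem{GM} R. Ge and T. Ma, ``Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms,'' in \emph{Proc. APPROX/RANDOM}, 2015.
\bibitem{ABH} E. Abbe, A. S. Bandeira and G. Hall, ``Exact recovery in the stochastic block model,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{CCK} V. Chernozhukov, D. Chetverikov and K. Kato, ``Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors,'' \emph{Ann. Statist.}, vol. 41, 2013.
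\bibitem{FKS} J. Friedman, J. Kahn and E. Szemer\'edi, ``On the second eigenvalue of random regular graphs,'' in \emph{Proc. ACM STOC}, 1989.
\bibitem{dlPG} V. H. de la Pe\~na and E. Gin\'e, \emph{Decoupling: From Dependence to Independence}. Springer, 1999.
\bibitem{RV} M. Rudelson and R. Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol. 61, 2008.
\bibitem{KMR} F. Krahmer, S. Mendelson and H. Rauhut, ``Suprema of chaos processes and the restricted isometry property,'' \emph{Comm. Pure Appl. Math.}, vol. 67, 2014.
\bibitem{HR} I. Haviv and O. Regev, ``The restricted isometry property of subsampled Fourier matrices,'' in \emph{Proc. ACM-SIAM SODA}, 2016.
\end{thebibliography}

\end{document}
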